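\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\bar{\mathbf{Q}}}

\begin{document}

\title{A Short Proof of the Finite-System Bounds for\\ Load Balancing in Well-Connected Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cloud platform, servers differ in speed and each job can use only some of them. Weng, Zhou and Srikant modeled this situation by a bipartite graph with Poisson arrivals, exponential service times and finite buffers. Under a well-connectedness condition on the graph and a condition on the buffer size, they bounded the mean number of jobs and the blocking probability for the policies Join-the-Fastest-of-the-Shortest-Queues (JFSQ) and Join-the-Fastest-of-the-Idle-Queues (JFIQ). Their proof combines Stein's method with three state-space collapse results. We give a short, self-contained proof of the same theorem, with the same assumptions and constants. It sets to zero the steady-state drift of one function, a sum of three exponentials, and then uses flow balance. The proof applies to every system size allowed by the two assumptions. It also replaces the finite-size error terms by terms that decay exponentially in $\epsilon^2N$, where $N$ is the number of servers and $\epsilon$ is the approximation error in the theorem.
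\end{abstract}

\section{Introduction}

A request to a video or machine learning service can be handled only by a server that stores the relevant file or model. The servers that qualify may also run at different speeds. To keep response times low, a dispatcher therefore has to find a server that is compatible with the job, idle, and fast.

Weng, Zhou and Srikant \cite{WZS} showed that two greedy policies, JFSQ and JFIQ, accomplish this when the bipartite graph of compatibilities is well connected and the buffer size lies in a prescribed range. Their main theorem \cite[Theorem 1]{WZS} bounds the steady-state number of jobs and the blocking probability in a system with $N$ servers. Their result on asymptotically optimal mean response time is deduced from it.

The policies are simple, but the proof of the theorem takes twelve lemmas. It compares the generator of the system with that of a fluid model through Stein's equation, and controls the difference by Taylor expansion and gradient bounds. It then introduces three more Lyapunov functions and applies a geometric tail bound to each of them. This leads to the following question:

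\textit{Can the whole theorem be obtained from one elementary drift computation?}

\subsection{Main Contribution}

We show that it can. Under the buffer-size and well-connectedness assumptions of \cite{WZS}, we prove all three parts of the theorem for both policies (Theorem~\ref{thm:main}).

First, the proof is short and quotes no lemma from the literature. We count the jobs at the fast servers in three ways. Each count tends to decrease in part of the state space. After shifting the counts by constants, we find that whichever is largest tends to decrease, provided it is large. The zero-drift identity for the sum of their exponentials then shows that the fast servers are rarely overloaded (Lemma~\ref{lem:tail}). The rest is flow balance. Stein's equation, gradient bounds, separate collapse results and the geometric tail lemma are all unnecessary.

Second, the same computation gives more under the same assumptions. The extra requirement in \cite{WZS} that $N$ be sufficiently large disappears, and the finite-size error terms become exponentially small in $\epsilon^2N$ (Theorem~\ref{thm:exp}).

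\subsection{Related Work}

The closest work is \cite{WZS}. The model, the assumptions and the bounds in Theorem~\ref{thm:main} are theirs, and we know of no other proof of that theorem. Their method extends that of Liu and Ying \cite{LY20}, who treated identical servers without compatibility constraints. Our three counts come from these two papers. The total count is the argument of their Stein function, and the other two appear inside the minima that define the collapse functions of \cite[Lemmas 4 and 5]{WZS}. The elementary estimates of the rates at which the counts rise and fall are also found there. What we add is a way of combining the counts that makes the remaining machinery unnecessary.

For heterogeneous servers without compatibility constraints, Stolyar \cite{Sto15} proved that waiting vanishes under pull-based routing at a fixed subcritical load. Bhambay and Mukhopadhyay \cite{BM22} analyzed JFSQ through its fluid limit, and B\"uke, Mukhopadhyay and Tekin \cite{BMT26} through diffusion limits. Liu and Ying \cite{LY25} obtained finite-system bounds for JFSQ with individually heterogeneous servers, including heavier loads than those considered here, by Stein's method and a sequence of Lyapunov functions. For identical servers with graph constraints, see \cite{MBL18,RM20}.

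On the side of method, exponential Lyapunov functions are classical \cite{Haj82}, and we use the steady-state drift method in the spirit of \cite{ES12}. Sums of exponentials, with one term per bin or queue, are used to bound load imbalance in \cite{PTW15,JHM23}. The closest precedent we know for our function is in importance sampling. There, Dupuis, Sezer and Wang \cite{DSW07} shift a few affine functions so that each is active only where it satisfies the required inequality, and join them by exponential weighting. We borrow this device for a steady-state bound.

\section{Model}

The model is that of \cite{WZS}. A bipartite graph joins a finite set $\set{L}$ of ports to a set $\set{R}$ of $N\ge2$ servers. Port $\ell$ receives a Poisson stream of jobs of rate $\lambda_\ell$, and each job is sent at once to a neighbor of its port. We write $N\lambda=\sum_\ell\lambda_\ell>0$ for the total arrival rate. A server works in order of arrival and holds at most $b$ jobs, counting the one in service. A job sent to a full server is blocked and lost.

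There are $N\alpha_m>0$ servers of type $m$, for $m=1,\dots,M$. Their service times are exponential with rate $\mu_m$, where $\mu_1>\dots>\mu_M>0$. All arrival processes and service times are independent. The total capacity exceeds the load, that is, $\lambda<\sum_{m=1}^M\mu_m\alpha_m$. In particular, $\lambda\le\mu_1$.

JFSQ looks at the neighbors of the port that hold the fewest jobs and picks a fastest one. JFIQ picks a fastest idle neighbor, or a random neighbor if none is idle. Remaining ties are broken at random. We use only the following property, which the two policies share:
\begin{equation}\label{eq:P}
\text{if the port has an idle neighbor, the job is sent to a fastest idle neighbor.}\tag{P}
\end{equation}

\subsection{State Representation}

The state is $\q=(q_r)_{r\in\set{R}}$, where $q_r\in\{0,\dots,b\}$ is the number of jobs at server $r$. Let $NC_m(\q)$ be the number of jobs at servers of type $m$. The state evolves as a finite continuous-time Markov chain. The empty state can be reached from every state, so the stationary distribution is unique. Let $\Q$ have this distribution, and let $G$ be the generator of the chain. The balance equations say that
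\begin{equation}\label{eq:zero}
\expect{Gf(\Q)}=0\qquad\text{for every function $f$ of the state.}
\end{equation}

\paragraph{Notation:} $\set{R}_m$ is the set of servers of type at most $m$, with $\set{R}_0=\emptyset$. For $\set{I}\subseteq\set{R}$, we let $D_{\set{I}}$ be the total arrival rate of the ports that have no neighbor in $\set{I}$. We write $\tau_{ij}=\mu_i/\mu_j$ and $x^+=\max(x,0)$. The argument of a function of the state is often omitted. Inside $\mathbb{E}$ and $\Pr$ it is always $\Q$.

\section{Main Results}

\subsection{Upper Bound of the Mean Number of Jobs}

Let $K$ be the least index with $\sum_{m=1}^K\mu_m\alpha_m>\lambda$. Define $\beta$, $\hat\beta$, $C_K^*$ and $C^*$ by
\[
\lambda=(1-\beta)\sum_{m=1}^K\mu_m\alpha_m,\qquad
\hat\beta=\beta\sum_{m=1}^K\alpha_m,\qquad
C_K^*=\frac{\lambda-\sum_{m<K}\mu_m\alpha_m}{\mu_K},\qquad
C^*=\sum_{m<K}\alpha_m+C_K^*.
\]
Then $0<\hat\beta\le1$ and $C_K^*\ge0$. The number $C^*$ is the fraction of servers needed to carry the load when the fastest are used first. Fix an approximation error $\epsilon\in(0,\hat\beta/4]$. The two assumptions of \cite{WZS} are as follows.

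\begin{assumption}[Buffer Size]\label{as:buffer}
$\displaystyle 6\sqrt{\tau_{1K}}\le b\le\left\lfloor\left(\frac{\epsilon^2N}{1152\,\tau_{1K}\ln N}\right)^{1/5}\right\rfloor$.
\end{assumption}

\begin{assumption}[Well Connectedness]\label{as:dense}
Let $p_1=\frac{\epsilon}{6b^2}$ and $p_2=\frac{\hat\beta}{2}$. There are nonnegative numbers $\tilde d_1\le\frac{\epsilon\mu_K}{12b^3}$ and $\tilde d_2\le\frac{\epsilon\mu_K}{2b}$ such that
\begin{itemize}
\item every $\set{I}\subseteq\set{R}_{K-1}$ with $|\set{I}|\ge Np_1$ has $D_{\set{I}}\le N\tilde d_1$;
\item every $\set{I}\subseteq\set{R}_{K}$ with $|\set{I}|\ge Np_2$ has $D_{\set{I}}\le N\tilde d_2$.
\end{itemize}
\end{assumption}

The next statement is \cite[Theorem 1]{WZS}, without the requirement that $N$ be sufficiently large.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:buffer} and \ref{as:dense}, both JFSQ and JFIQ satisfy the following bounds.
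\begin{enumerate}
\item[(i)] For the first $K$ types of servers,
\begin{equation}\label{eq:i}
\expect{\Big(\sum_{m=1}^KC_m(\Q)-C^*-\epsilon\Big)^+}\le\frac{52\tau_{1K}b^2}{\epsilon N}.
\end{equation}
\item[(ii)] For the whole system, when $K<M$,
\begin{equation}\label{eq:ii}
\expect{\sum_{m=1}^MC_m(\Q)}\le C^*+\Big(1+\frac{\tau_{KM}}2\Big)\epsilon
+2\sqrt{\frac{5\tau_{1M}b\ln N}{N}}+60b^2\sqrt{\frac{26\tau_{1K}\tau_{1M}}{\hat\beta\epsilon N}}.
\end{equation}
\item[(iii)] For the steady-state blocking probability $p_{\set{B}}$,
\begin{equation}\label{eq:iii}
p_{\set{B}}\le\frac{\tilde d_2}{\lambda}+\frac{52\tau_{1K}b^2}{\epsilon N}.
\end{equation}
\end{enumerate}
\end{theorem}

Our proof reaches these bounds through sharper ones. Put
\begin{equation}\label{eq:kappa}
\kappa=\exp\Big(-\frac{\epsilon^2N}{1152\,\tau_{1K}}\Big).
\qquad\text{Assumption \ref{as:buffer} gives}\qquad
\kappa\le N^{-b^5}\le\frac1N.
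\end{equation}

\begin{theorem}\label{thm:exp}
Under Assumptions \ref{as:buffer} and \ref{as:dense}, both JFSQ and JFIQ satisfy
\begin{align}
\expect{\Big(\sum_{m=1}^KC_m(\Q)-C^*-\epsilon\Big)^+}&\le b\kappa,\label{eq:i2}\\
\expect{\sum_{m=1}^MC_m(\Q)}&\le C^*+\Big(1+\frac{\tau_{KM}}2\Big)\epsilon+2\tau_{1M}b\kappa,\label{eq:ii2}\\
p_{\set{B}}&\le\frac{\tilde d_2}{\lambda}+\kappa.\label{eq:iii2}
\end{align}
\end{theorem}

\subsection{Asymptotic Optimality}

We recall from \cite{WZS} what such bounds mean for response times. Take a sequence of systems satisfying both assumptions, with $N\to\infty$, $\epsilon\to0$, fixed service rates, and $\lambda$ bounded away from zero. By Little's law, the mean response time of admitted jobs is $\mathbb{E}[\sum_mC_m]/(\lambda(1-p_{\set{B}}))$. By Theorem~\ref{thm:exp}, $p_{\set{B}}\to0$ and this ratio is at most $C^*/\lambda+o(1)$. With infinite buffers, no stable policy has a mean service time below $C^*/\lambda$ \cite[Proposition 1]{WZS}. That lower bound is not used in what follows.

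\section{Proof of the Upper Bound}

Throughout this section, Assumptions \ref{as:buffer} and \ref{as:dense} hold and the policy is JFSQ or JFIQ. Let $I^*=\sum_{m=1}^K\alpha_m-C^*=\alpha_K-C_K^*$. This is the normalized number of servers in $\set{R}_K$ that are not needed to carry the load. The definitions give
\begin{equation}\label{eq:spare}
\sum_{m=1}^K\mu_m\alpha_m=\lambda+\mu_KI^*
\qquad\text{and}\qquad
I^*=\beta\sum_{m=1}^K\frac{\mu_m}{\mu_K}\alpha_m\ge\hat\beta\ge p_2+\epsilon.
\end{equation}

\subsection{Proof Sketch}

Consider the jobs at the servers in $\set{R}_K$. If many servers in $\set{R}_{K-1}$ are idle, almost every arrival starts service there. The count that ignores the jobs in service in $\set{R}_{K-1}$ then has almost no input, so it drains. Likewise, if many servers in $\set{R}_K$ are idle, the count of waiting jobs drains. If neither set has many idle servers, jobs leave faster than they arrive, and the total count drains.

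Up to a constant, each of the first two counts exceeds the total count by the number of idle servers in the corresponding set. Comparing the three counts is therefore a way of testing which situation we are in. With suitable shifts, the largest count is one that drains. In a sum of exponentials, a count that is not close to the largest has negligible weight, so the sum has negative drift whenever it is large.

\subsection{Bound for the First $K$ Types of Servers}

\begin{lemma}\label{lem:tail}
$\displaystyle\Pr\Big\{\sum_{m=1}^KC_m(\Q)>C^*+\epsilon\Big\}\le\kappa$.
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/(48\tau_{1K})$ and $\rho=(1+\delta)^N\ge e^{N\delta/2}$. Since $b^2\ge36\tau_{1K}$, we have
\begin{equation}\label{eq:const}
\mu_K\epsilon=48\mu_1\delta,\qquad
p_1\le\delta\le\frac{\epsilon}{48},\qquad
\max(\tilde d_1,\tilde d_2)\le\frac{24\mu_1\delta}{b}.
\end{equation}
The upper bound on $b$ gives $N\delta\epsilon\ge24b^5\ln N$. Hence $N\delta\ge12b$ and $N\delta^2/2\ge b^5\ln N/(4\tau_{1K})\ge\ln N$, so that
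\begin{equation}\label{eq:rho}
\rho^{\delta}\ge N\ge\frac{12b}{\delta}.
\end{equation}

\medskip\noindent\textbf{Three Counts.}
Let $\set{S}_0=\emptyset$, $\set{S}_1=\set{R}_{K-1}$ and $\set{S}_2=\set{R}_K$. For $j=0,1,2$, let $NI_j$ be the number of idle servers in $\set{S}_j$. Let $NX_j$ be the number of jobs at servers in $\set{R}_K$, leaving out those in service at a server in $\set{S}_j$. Thus $X_0=\sum_{m=1}^KC_m$ and $X_j=X_0+I_j-|\set{S}_j|/N$. Define
\[
V_0=X_0-C^*,\qquad V_1=X_1-C_K^*-2\delta,\qquad V_2=X_2+\frac\epsilon8,\qquad V=\max(V_0,V_1,V_2).
\]
Then
\begin{equation}\label{eq:diff}
V_1-V_0=I_1-2\delta,\qquad V_2-V_0=I_2-I^*+\frac\epsilon8.
\end{equation}

A transition changes $X_j$ by $1/N$, $-1/N$ or $0$. Let $Na_j(\q)$ be the rate at which $X_j$ rises in state $\q$, and $Nw_j(\q)$ the rate at which it falls. Put $\gamma_j=w_j-(1+\delta)a_j$. Only arrivals raise $X_j$, so $a_j\le\lambda\le\mu_1$, and $\gamma_j\ge-2\mu_1$ in every state. A rise multiplies $\rho^{V_j}$ by $1+\delta$ and a fall divides it by $1+\delta$. Therefore
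\[
G\rho^{V_j}=N\rho^{V_j}\Big(\delta a_j-\frac{\delta}{1+\delta}w_j\Big)=-\frac{N\delta}{1+\delta}\,\gamma_j\rho^{V_j}.
\]
Applying \eqref{eq:zero} to the Lyapunov function $\rho^{V_0}+\rho^{V_1}+\rho^{V_2}$ gives
\begin{equation}\label{eq:F}
\expect{F}=0,\qquad\text{where}\quad F=\gamma_0\rho^{V_0}+\gamma_1\rho^{V_1}+\gamma_2\rho^{V_2}.
\end{equation}

\medskip\noindent\textbf{A Nearly Largest Count Drains.}
We claim that, in every state and for each $j$,
\begin{equation}\label{eq:claim}
V>\frac{3\epsilon}4\ \text{ and }\ V_j\ge V-\delta
\qquad\Longrightarrow\qquad
\gamma_j\ge\frac{\mu_1\delta}{b}.
\end{equation}

Suppose first that $j=0$. Both differences in \eqref{eq:diff} are at most $\delta$, so $I_1\le3\delta$ and $I^*-I_2\ge\epsilon/8-\delta$. The rate $Nw_0$ is the total capacity of $\set{R}_K$ minus the capacity of its idle servers, and the latter is at most $N(\mu_1I_1+\mu_KI_2)$. By \eqref{eq:spare} and \eqref{eq:const},
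\[
w_0\ge\lambda+\mu_K(I^*-I_2)-\mu_1I_1\ge\lambda+(6-1-3)\mu_1\delta.
\]
Hence $\gamma_0\ge2\mu_1\delta-\delta\lambda\ge\mu_1\delta$.

Suppose now that $j\in\{1,2\}$. Then $V_j-V_0\ge-\delta$. By \eqref{eq:diff}, this gives $I_1\ge\delta\ge p_1$ if $j=1$, and $I_2\ge I^*-\epsilon\ge p_2$ if $j=2$. So Assumption~\ref{as:dense} applies to the set of idle servers in $\set{S}_j$. By \eqref{eq:P}, a job whose port has a neighbor in this set starts service in $\set{S}_j$ and leaves $X_j$ unchanged. Thus
\[
a_j\le\tilde d_j\le\frac{24\mu_1\delta}{b}.
\]
On the other hand, $X_j\ge V_j-\epsilon/8\ge3\epsilon/4-\delta-\epsilon/8\ge29\epsilon/48$. The jobs counted by $X_j$ are spread over at least $NX_j/b$ servers. Each of these servers completes jobs at rate at least $\mu_K$, and each such completion lowers $X_j$. Thus
\[
w_j\ge\frac{\mu_KX_j}{b}\ge\frac{29\mu_1\delta}{b}.
\]
Since $29-24(1+\delta)\ge1$, this proves \eqref{eq:claim}.

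\medskip\noindent\textbf{Completing the Proof.}
If $V\le3\epsilon/4$, then $F\ge-6\mu_1\rho^{3\epsilon/4}$. If $V>3\epsilon/4$, then \eqref{eq:claim} applies to an index with $V_j=V$. Each of the other two terms of $F$ is either nonnegative, by \eqref{eq:claim}, or has $V_j<V-\delta$ and is at least $-2\mu_1\rho^{V-\delta}$. In this case \eqref{eq:rho} gives
\[
F\ge\mu_1\rho^V\Big(\frac\delta b-4\rho^{-\delta}\Big)\ge\frac{\mu_1\delta}{2b}\rho^V.
\]
Inserting these two bounds into \eqref{eq:F}, we get
\[
0\ge\frac{\mu_1\delta}{2b}\,\rho^{\epsilon}\,\Pr\{V>\epsilon\}-6\mu_1\rho^{3\epsilon/4}.
\]
Since $V_0\le V$, a second use of \eqref{eq:rho} yields
\[
\Pr\{V_0>\epsilon\}\le\frac{12b}{\delta}\rho^{-\epsilon/4}\le\rho^{\delta-\epsilon/4}\le\rho^{-\epsilon/12}\le e^{-N\delta\epsilon/24}=\kappa.\qedhere
\]
\end{proof}

\subsection{Bound for the Remaining Servers}

Call a job \emph{misplaced} if it is not sent to an idle server in $\set{R}_K$. Every job that has to wait, is blocked, or goes to a server of type greater than $K$ is misplaced. Let $p_{\set{M}}$ be the steady-state probability that an arriving job is misplaced.

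\begin{lemma}\label{lem:rest}
We have
\[
p_{\set{M}}\le\frac{\tilde d_2}{\lambda}+\kappa
\qquad\text{and}\qquad
\expect{\sum_{m=K+1}^MC_m(\Q)}\le\frac{\tau_{KM}}{2}\epsilon+\tau_{1M}b\kappa.
\]
\end{lemma}

\begin{proof}
Consider a state with $\sum_{m=1}^KC_m\le C^*+\epsilon$. At most $N(C^*+\epsilon)$ servers in $\set{R}_K$ are busy, so at least $N(I^*-\epsilon)\ge Np_2$ are idle. By \eqref{eq:P} and Assumption~\ref{as:dense}, jobs are misplaced at rate at most $N\tilde d_2$ in this state. In any other state the rate is at most $N\lambda$. Lemma~\ref{lem:tail} therefore gives $N\lambda p_{\set{M}}\le N\tilde d_2+N\lambda\kappa$, which is the first bound.

Let $Y=\sum_{m>K}C_m$. At least $NY/b$ servers outside $\set{R}_K$ are busy, so jobs leave them at rate at least $\mu_MNY/b$. Only misplaced jobs enter them. By \eqref{eq:zero} with $f=Y$, the mean inflow equals the mean outflow. Hence
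\[
\frac{\mu_M}{b}\expect{Y}\le\lambda p_{\set{M}}\le\frac{\epsilon\mu_K}{2b}+\mu_1\kappa,
\]
which is the second bound.
\end{proof}

\subsection{Throughput Guarantee and the Proof of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Since $\sum_{m=1}^KC_m\le b$ in every state, Lemma~\ref{lem:tail} gives \eqref{eq:i2}. In particular, $\mathbb{E}[\sum_{m=1}^KC_m]\le C^*+\epsilon+b\kappa$. Adding the second bound of Lemma~\ref{lem:rest} gives \eqref{eq:ii2}. Blocked jobs are misplaced, so the first bound of Lemma~\ref{lem:rest} gives \eqref{eq:iii2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:kappa}, $\kappa\le b\kappa\le b/N\le52\tau_{1K}b^2/(\epsilon N)$. So \eqref{eq:i2} and \eqref{eq:iii2} imply \eqref{eq:i} and \eqref{eq:iii}. Combining \eqref{eq:ii2} with the trivial bound $\sum_{m=1}^MC_m\le b$, we get
\[
\expect{\sum_{m=1}^MC_m(\Q)}-C^*-\Big(1+\frac{\tau_{KM}}2\Big)\epsilon
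\le b\min\Big(1,\frac{2\tau_{1M}}N\Big)\le b\sqrt{\frac{2\tau_{1M}}{N}}.
\]
This is at most the last term of \eqref{eq:ii}, because $b\ge1$, $\tau_{1K}\ge1$ and $\hat\beta\epsilon\le1$.
\end{proof}

\begin{remark}
The blocking argument in \cite[Lemma 12]{WZS} identifies blocking with the event that all neighbors of the port are full. This describes JFSQ, whereas JFIQ can lose a job while some neighbor still has room. Bounding $p_{\set{B}}$ by $p_{\set{M}}$ covers both policies.
\end{remark}

\begin{remark}\label{rem:weak}
The values of $p_1$ and $\tilde d_1$ enter the proof only through \eqref{eq:const}. Both theorems therefore remain true if the first condition of Assumption~\ref{as:dense} is weakened by taking $p_1=\epsilon/(48\tau_{1K})$ and $\tilde d_1=\epsilon\mu_K/(2b)$. They also hold for every policy that satisfies \eqref{eq:P} and whose routing probabilities depend only on the port and the current queue lengths.
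\end{remark}

\section{Conclusion}

We proved the finite-system bounds of Weng, Zhou and Srikant for JFSQ and JFIQ, under their buffer-size and well-connectedness assumptions, from one Lyapunov function and flow balance. The key observation is that the three job counts differ by numbers of idle servers, and these numbers determine which count drains. The argument needs $\epsilon^2N$ to be large so that the largest exponential dominates, as Assumption~\ref{as:buffer} guarantees. Like the original theorem, it does not reach the Halfin--Whitt regime.

\end{document}
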